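# How Fast Normalization Functions for Conditional Expressions Terminate

Claude

*Autonomous unpublished manuscript*

Paulson proved the termination of two functions that normalize conditional expressions, one of them defined by nested recursion [10]. This paper determines how long they take. It treats every function obtained by adding nested calls to the *If-If* case, under every order of evaluation. Cost means the number of applications of a defining equation, without sharing. On an input with $n$ *Ifs*, the cost is within a factor $O(n)$ of the size of the output. For Paulson's two functions, the worst cases under call by value are exactly $2^{n+1}+n-2$ and $6\cdot2^n-n-8$.

The main theorem estimates the proportion of inputs that are finished within $2^h$ steps. There is an explicit exponent $\alpha\approx0.884$ such that, for large $n$, the proportion finished is $\exp(-\Theta(n/h^{1/\alpha}))$ when $3\log_2n\le h\le n^\alpha$. The proportion unfinished is $\exp(-\Theta((h/n^\alpha)^{1/(1-\alpha)}))$ when $n^\alpha\le h\le n$. Both estimates hold up to constant factors.

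## Contents

1. A family of normalization functions
2. A measure that counts the calls
3. The worst case
4. Termination within a given budget
5. Finding the exponent
6. Proving that fast and slow inputs are rare
7. Constructing fast and slow inputs
8. Conclusions

## 1 A family of normalization functions

The tautology checker of Boyer and Moore [4] works on *expressions* built from atoms $At(a)$ by the constructor $If(x,y,z)$. An expression is *normal* if the first argument of every $If$ is an atom. Normal form is reached by repeated use of the rule

$$If(If(u,v,w),y,z)\;\to\;If(u,If(v,y,z),If(w,y,z)).\tag{R}$$

A *normalizer with $k$ nested calls* is a function defined by

**fun** $f(At(a))=At(a)\mid$
$\qquad f(If(At(a),y,z))=If(At(a),f(y),f(z))\mid$
$\qquad f(If(If(u,v,w),y,z))=f(r);$

where $r$ comes from the right side of (R) by $k$ times enclosing some subterm in $f(\cdot)$. For $k=0$ this is Boyer and Moore's function *norm*. Paulson's $norm_2$ has $k=2$ and

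$$r=If(u,\,f(If(v,y,z)),\,f(If(w,y,z))).$$

Paulson [10] gives three termination proofs for each of these two functions. Rule (R) is also known to terminate under unrestricted rewriting [5]. General methods for nested recursion have since been developed by Giesl [7], by Bove and Capretta [3], and by Larchey-Wendling and Monin [8]. This work concerns totality and correctness. I know of no earlier determination of the running times.

An *evaluation* of $t$ is a maximal sequence of steps starting from $f(t)$. Each step applies one of the three equations, from left to right, at one position. The position is arbitrary, and variables may match terms that contain $f$. The *cost* is the number of steps. Under call by value it is the number of calls.

The *size* $|t|$ is the number of *Ifs* in $t$. I write $At$ for an atom whose name does not matter. Two further functions are used throughout:

$$\begin{aligned}
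L(At)&=1,& L(If(x,y,z))&=L(x)\,(L(y)+L(z)),\\
d(At)&=0,& d(If(x,y,z))&=d(x)+1+\max(d(y),d(z)).
\end{aligned}$$

Rule (R) preserves both. For a normal expression, viewed as a binary decision tree, they give the number of leaves and the depth. Structural induction shows that

$$|t|+1\le L(t)\le2^{d(t)}\le2^{|t|}.$$

The *comb* of size $0$ is an atom, and the comb of size $n+1$ is $If(x,At,At)$ where $x$ is the comb of size $n$. A comb of size $n$ has $d=n$ and $L=2^n$.

## 2 A measure that counts the calls

Termination of the whole family could be obtained by standard means, since erasing $f$ turns the third equation into (R). A sharp bound requires more, because the work of the nested calls must be paid for.

**Theorem 1.** Let $f$ be a normalizer with $k$ nested calls, and let $|t|=n$. Every evaluation of $t$ is finite and ends in $norm(t)$. Its cost lies between

$$2L(t)-1\qquad\text{and}\qquad\bigl(2+(4k+1)n\bigr)L(t).$$

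**Proof.** Extend $L$ and $d$ to terms containing $f$ by ignoring $f$. Every step preserves them. Put $U(At)=V(At)=0$ and

$$\begin{aligned}
U(If(x,y,z))&=U(x)+L(x)\,(U(y)+U(z)),& U(f(x))&=U(x)+2L(x)-1,\\
V(If(x,y,z))&=V(x)+L(x)\,(V(y)+V(z)+L(y)+L(z)),& V(f(x))&=V(x).
\end{aligned}$$

By induction $U\ge0$ and $0\le V\le dL$. I claim that every step lowers $\Phi=U-(4k+1)V$ by at least $1$.

Define the *weight* of a position as the product of $L(x)$ over all subterms $If(x,y,z)$ that contain the position inside $y$ or $z$. If a subterm of weight $\omega$ is replaced by one with the same $L$, then $U$ and $V$ change by $\omega$ times their local change. Since $\omega\ge1$, it suffices to consider steps at the root. Note also that for a subterm $s$ of weight $\omega$, the product $\omega L(s)$ is at most the $L$ of the whole term.

The first two equations lower $U$ by $1$ and preserve $V$. For the third, let $\ell\ge4$ be the $L$ of either side. Rule (R) preserves $U$ and raises $V$ by

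$$L(u)\,(L(v)+L(w))\,(L(y)+L(z)-1)\ \ge\ \ell/2.$$

Each of the $k$ inserted calls then raises $U$ by an amount $\omega(2L(s)-1)\le2\ell$. So $\Phi$ falls by at least $(4k+1)\ell/2-2k\ell=\ell/2$, proving the claim.

Initially $\Phi\le2L(t)-1$, and always $\Phi\ge-(4k+1)nL(t)$. This gives termination and the upper bound.

The last term contains no $f$, since an innermost $f$ would match an equation. Every term of the evaluation is generated by the grammar

$$G::=f(s)\mid At(a)\mid If(At(a),G,G),$$

where $s$ is arbitrary. The last term is therefore normal. The number of uses of the last two productions starts at $0$, rises by at most $1$ per step, and ends at $2L(t)-1$. This gives the lower bound.

To identify the result, use Paulson's structurally recursive functions [10]:

**fun** $normif(At(a),Y,Z)=If(At(a),Y,Z)\mid$
$\qquad normif(If(u,v,w),Y,Z)=normif(u,normif(v,Y,Z),normif(w,Y,Z));$

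**fun** $norm_1(At(a))=At(a)\mid$
$\qquad norm_1(If(x,y,z))=normif(x,norm_1(y),norm_1(z));$

Unfolding shows that the two sides of (R) give the same value $norm_1(x)$ and the same function $normif(x,\cdot,\cdot)$. Hence (R) preserves $norm_1$ in any context. Since $norm_1$ fixes normal expressions, every evaluation ends in $norm_1(t)$. This includes the evaluation of $norm(t)$. Q.E.D.

## 3 The worst case

A *measure function* for *norm* maps expressions to natural numbers and decreases in every recursive call. Shostak's measure, reported in [10], takes the value $3^n$ on a comb. The least measure is only linear.

**Theorem 2.** For $n\ge1$, the following are the exact maxima over expressions of size $n$. Each is attained by the comb.

| Quantity | Maximum |
|---|---|
| (a) the least measure function for *norm* | $2n-1$ |
| (b) the length of a sequence of applications of (R) | $2^n-n-1$ |
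| (c) the cost of *norm* under call by value | $2^{n+1}+n-2$ |
| (d) the cost of $norm_2$ under call by value | $6\cdot2^n-n-8$ |

**Proof.** Each part finds an exact formula and bounds it by induction. In these inductions the three arguments of an $If$ have sizes $i,j,l$. Put $s=j+l$ and $\sigma=2^j+2^l$, so that

$$n=i+s+1,\qquad s+2\le\sigma\le2^s+1.$$

For combs $s=0$ and the resulting bounds are equalities.

(a) Let $\mu(At)=0$ and $\mu(If(x,y,z))=2d(x)+1+\max(\mu(y),\mu(z))$. The *If-If* call lowers $\mu$ by exactly $1$. Both *If-At* calls lower it, one of them by exactly $1$. So $\mu(t)$ is the length of the longest chain of calls from $t$, and $\mu$ is the least measure function. By induction $\mu\le2i+1+2s=2n-1$.

(b) Let $W(At)=0$ and $W(If(x,y,z))=W(x)+L(x)(W(y)+W(z)+1)-1$. Applying (R) at a position of weight $\omega$ lowers $W$ by $\omega(2L(u)-1)\ge1$.

In an expression that is not normal, descend through *Ifs* with atomic tests to an $If$ with a compound test. Then descend through tests to a subexpression $If(If(At,v,w),y,z)$. Here $\omega=L(u)=1$, so $W$ falls by exactly $1$. Since $W$ is nonnegative and vanishes on normal expressions, it is the length of the longest sequence. By induction,

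$$W\le2^i(\sigma-s)-i-2\le2^n-n-1.$$

(c) Let $F(At)=1$ and $F(If(u,v,w))=1+F(u)+L(u)(F(v)+F(w))$. Induction on $x$, with $y$ and $z$ quantified as in the Lemma of [10], gives

$$\mathrm{cost}(If(x,y,z))=F(x)+L(x)(\mathrm{cost}(y)+\mathrm{cost}(z)).$$

Thus $\mathrm{cost}(t)\le F(t)-1$ for compound $t$, with equality for combs. By induction,

$$F\le i+2^i(2\sigma+s)\le2^{n+1}+n-1.$$

(d) Let $e$ be the cost plus one. Then $e(If(At,y,z))=e(y)+e(z)$, and $e=2L$ on normal expressions. In the *If-If* case, $e$ is the sum of its values for the three recursive calls, minus $1$. Put $B(At)=M(At)=1$ and

$$B(If(u,v,w))=B(v)+B(w),\qquad M(If(u,v,w))=M(v)+M(w)+M(u)(L(v)+L(w)).$$

With $S=L(y)+L(z)$, induction on $x$ gives

$$e(If(x,y,z))=B(x)\,(e(y)+e(z)-2S)+2M(x)S-|x|.\tag{1}$$

In the induction step the inner calls return normal expressions, by Theorem 1, so the outer call contributes $2M(u)(L(v)+L(w))S-|u|$.

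Clearly $B\le M$ and $B\le L$. Also $M\le3\cdot2^n-2$. Indeed, the induction hypotheses give $M\le(3\cdot2^i+1)\sigma-4$. This equals the stated bound if $s=0$, and otherwise is at most $2^{i+2}\cdot3\cdot2^{s-1}-4$.

It remains to show that $e\le6\cdot2^n-n-7$ for $n\ge1$. The induction hypotheses and $e(At)=2$ give $e(y)+e(z)\le6\sigma-s-8$. Since $S\le\sigma$ and $4\sigma\ge s+8$, equation (1) yields

$$\begin{aligned}
e&\le B(x)(4\sigma-s-8)+2M(x)\sigma-i\\
&\le2^i(10\sigma-s-8)-4\sigma-i\\
&\le12\cdot2^{i+s}-(s+8)-i\;=\;6\cdot2^n-n-7.
\end{aligned}$$

Q.E.D.

Equation (1) also shows that the factor $n$ in Theorem 1 is necessary. Let $x_0=At$ and $x_j=If(At,x_{j-1},At)$, so that $M(x_j)=1+j(j+5)/2$. The expression $If(x_{n-1},At,At)$ has $L=2n$, while $norm_2$ makes $2n^2+5n-4$ calls on it.

## 4 Termination within a given budget

Combs are exceptional, and the worst case says little about other inputs. Fix a normalizer and a finite nonempty set of atoms, and choose any one evaluation for each expression. Let $T_n$ be the cost for a uniformly random expression of size $n$.

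Define $\gamma\in(1/2,1)$ and $\alpha$ by

$$(2\gamma-1)\int_0^1u^{-\gamma}(1-u)^{-\gamma}\,du=\frac12,\qquad\alpha=\frac1{2\gamma}.\tag{2}$$

The left side increases continuously from $0$ to $\infty$, so there is exactly one solution. Numerically $\gamma\approx0.566$ and $\alpha\approx0.884$.

**Theorem 3.** For each $k$ there are $c,C,n_0>0$ such that the following hold for every normalizer with $k$ nested calls, every choice of evaluations, and every $n\ge n_0$.

(i) If $3\log_2n\le h\le n^\alpha$ and $\kappa=n/h^{1/\alpha}$, then

$$e^{-C\kappa}\le\mathbb P(T_n\le2^h)\le Ce^{-c\kappa}.$$

(ii) If $n^\alpha\le h\le n$ and $\kappa=(h/n^\alpha)^{1/(1-\alpha)}$, then

$$e^{-C\kappa}\le\mathbb P(T_n>2^h)\le Ce^{-c\kappa}.$$

In particular $\log T_n$ has order $n^\alpha$ in probability. For fixed $r\ge3$, the proportion of inputs finished within $n^r$ steps is $\exp(-\Theta(n/(\log n)^{1/\alpha}))$.

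The closest earlier work comes from another field. Adhikari, Borga, Budzinski, Da Silva and Sénizergues [1] study increasing subsequences in permutations sampled from a Brownian separable permuton. Their problem amounts to evaluating a random binary tree whose nodes take a sum with probability $p$ and a maximum otherwise. They find the growth exponent and prove a scaling limit. Our $\alpha$ is their exponent for $p=2/3$.

I take from them the idea of reading the exponent from the tail of the distribution on an unconditioned tree, but use none of their theorems. They leave the tail behaviour of their limit open. Theorem 3 concerns a different recursion and gives both tails at finite $n$, from polynomial budgets up to $2^n$.

The *shape* of an expression is what remains when the names of atoms are forgotten. Shapes are ternary trees, and there are $\binom{3n}{n}/(2n+1)$ of size $n$ [6]. Let $X(t)=\log_2L(t)$, and let $X_n$ be its value on a uniform shape of size $n$. By Theorem 1 it is enough to study $X_n$.

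Łuczak and Winkler [9] proved that uniformly random rooted subtrees of the infinite ternary tree, of sizes $1,2,\dots$, can be coupled so that each contains the previous one. Replacing an atom by an $If$ cannot lower $L$. Their theorem therefore gives *monotonicity*: for each $h$, the probabilities $\mathbb P(X_n\ge h)$ and $\mathbb P(X_n>h)$ are nondecreasing in $n$.

Let $\tau$ be a random shape that is an atom with probability $2/3$, and otherwise is an $If$ of three independent copies of $\tau$. This critical branching process is finite with probability $1$. Each shape of size $n$ has probability $(1/3)^n(2/3)^{2n+1}$, so $\tau$ is uniform given its size. Stirling's formula gives

$$c\,(n+1)^{-3/2}\le\mathbb P(|\tau|=n)\le C\,(n+1)^{-3/2}.\tag{3}$$

Here and in the lemmas, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 5 Finding the exponent

Put $H=d+1$. Then $X\le H$, $H(At)=1$ and $X(At)=0$. Moreover

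$$\begin{aligned}
H(If(x,y,z))&=H(x)+\max(H(y),H(z)),\\
X(If(x,y,z))&=X(x)+\log_2\bigl(2^{X(y)}+2^{X(z)}\bigr).
\end{aligned}$$

The last quantity is at least $1$, and at least $X(x)+\max(X(y),X(z))$.

Equation (2) enters through one integral.

**Fact.** The integral of $\gamma^2(uv)^{-\gamma-1}$ over the region $0<u,v\le1<u+v$ is $3/2$. For $0<s\le1/2$, the part with $\min(u,v)\le s$ contributes at most $C_1s^{1-\gamma}$, where $C_1$ is a constant.

**Proof.** Integrating over $v$ leaves

$$\gamma u^{-\gamma-1}\bigl((1-u)^{-\gamma}-1\bigr)=\frac{d}{du}\Bigl[u^{-\gamma}\bigl(1-(1-u)^{1-\gamma}\bigr)\Bigr]+(2\gamma-1)u^{-\gamma}(1-u)^{-\gamma}.$$

The terms on the right have integrals $1$ and $1/2$ over $(0,1)$. The left side is $O(u^{-\gamma})$ on $(0,1/2]$, which with symmetry gives the second statement. Q.E.D.

The next proof uses monotone iteration, a standard method for recursive distributional equations [2].

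**Lemma 1.** There is an $\eta>0$ such that, for all $h\ge1$,

$$\eta h^{-\gamma}\le\mathbb P(X(\tau)>h)\le\mathbb P(H(\tau)>h)\le h^{-\gamma}.$$

**Proof.** Let $A_1,A_2,A_3$ be independent nonnegative variables with a common tail $q(h)=\mathbb P(A_1>h)$. Put $A^*=A_1+\max(A_2,A_3)$.

For the upper bound take $q(h)=h^{-\gamma}$ for $h\ge1$. Abbreviate $q(h)$ to $q$. The Fact, rescaled, gives $\mathbb P(A_1,A_2\le h<A_1+A_2)\le\frac32q^2$. Hence

$$\mathbb P(A^*>h)\le1-(1-q)^3+2(1-q)\cdot\tfrac32q^2\le3q.$$

Let $H_i$ be the value of $H$ after the subexpressions of $\tau$ at depth $i$ are replaced by atoms. Then $H_0=1$. The root is an $If$ with probability $1/3$, so induction on $i$ gives $\mathbb P(H_i>h)\le q(h)$ for all $h\ge1$. Let $i\to\infty$.

For the lower bound put $\delta=(1-\gamma)/2$, which is less than both $1/4$ and $\gamma/2$. Choose $0<\rho\le1/2$ with $C_1\rho^{1-\gamma}\le\delta/2$. Take

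$$q(h)=\eta h^{-\gamma}\exp(h^{-\delta})\quad(h\ge\rho),\qquad q(h)=q(\rho)\quad(0\le h<\rho),$$

with $\eta$ so small that $q(\rho)\le\delta/2$.

Fix $h\ge1$, and put $\xi=\delta h^{-\delta}$ and $b=\rho\sqrt h$. Then

$$q(b)\le q(\rho)h^{-\gamma/2}\le\xi/2,\qquad C_1(b/h)^{1-\gamma}\le\xi/2.$$

For $\rho<u\le h$, the density of $A_1$ satisfies

$$-q'(u)=\eta u^{-\gamma-1}\exp(u^{-\delta})\,(\gamma+\delta u^{-\delta})\ \ge\ (1+\xi)\,q(h)\,h^\gamma\,\gamma u^{-\gamma-1}.$$

By the Fact, the event $\{b<A_1,A_2\le h<A_1+A_2,\ A_3\le b\}$ has probability at least

$$\tfrac32q(h)^2(1+\xi)^2(1-\xi/2)^2\ \ge\ \tfrac32q(h)^2.$$

The same holds with $A_2$ and $A_3$ exchanged. These two events and $\{\max_iA_i>h\}$ are disjoint, and each implies $A^*>h$. Therefore

$$\mathbb P(A^*>h)\ge1-(1-q)^3+3q^2\ge3q.\tag{4}$$

Now give the subexpressions of $\tau$ at depth $i$ independent values with tail $q$. Compute a value $Y_i$ for the root by the recursion for $X$. Induction on $i$ shows that $\mathbb P(Y_i>h)\ge q(h)$ for all $h\ge0$. For $h\ge1$ the step follows from (4). For $h<1$ it holds because $\mathbb P(Y_{i+1}>h)=1/3\ge q(h)$.

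Finally $Y_i=X(\tau)$ unless $\tau$ reaches depth $i$, and the probability of that tends to $0$. Q.E.D.

## 6 Proving that fast and slow inputs are rare

A fast input contains no slow subexpression. Forbidding subtrees allows a generating function to be bounded beyond its usual radius of convergence, a familiar device in tree enumeration [6].

**Lemma 2.** For $n\ge1$ and $h\ge1$,

$$\mathbb P(X_n\le h)\le C\exp(-cn/h^{1/\alpha}).$$

**Proof.** Let $Q=\mathbb P(X(\tau)>h)\le1/3$ and $g(\zeta)=\mathbb E[\zeta^{|\tau|};X(\tau)\le h]$. This is a polynomial because $L(t)>|t|$.

Let $\mathcal F$ be the event that $X(\tau)>h$ although all three arguments of $\tau$ have $X\le h$. No subexpression has larger $X$ than the whole, so

$$g(\zeta)=\tfrac23+\tfrac13\zeta g(\zeta)^3-\mathbb E[\zeta^{|\tau|};\mathcal F].$$

Since $g(1)=1-Q$, we get $\mathbb P(\mathcal F)=Q^2-Q^3/3\ge\frac23Q^2$.

If $g(\zeta)=1$ for some $\zeta\ge1$, the same equation gives $\zeta-1\ge3\mathbb P(\mathcal F)\ge2Q^2$. By continuity, $g(\zeta)\le1$ at $\zeta=1+2Q^2$. For this $\zeta$,

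$$\mathbb E[\zeta^{|\tau|}-1;\,X(\tau)\le h]=g(\zeta)-g(1)\le Q.$$

Keep only the sizes between $n/2$ and $n$. Using (3), monotonicity and $\zeta\ge e^{Q^2}$, we obtain

$$cn^{-1/2}\bigl(e^{nQ^2/2}-1\bigr)\,\mathbb P(X_n\le h)\le Q.$$

Thus $\mathbb P(X_n\le h)\le Ce^{-nQ^2/4}$ when $nQ^2\ge1$. After enlarging $C$, this also holds when $nQ^2<1$. Lemma 1 gives $Q^2\ge\eta^2h^{-1/\alpha}$. Q.E.D.

**Lemma 3.** For $n\ge1$ and $h>0$,

$$\mathbb P(X_n\ge h)\le C\exp\bigl(-c(h/n^\alpha)^{1/(1-\alpha)}\bigr).$$

**Proof.** For $0<\varepsilon\le1/2$, let $\mathbb E_\varepsilon$ refer to the branching process in which an $If$ has probability $(1-\varepsilon)/3$. This change multiplies the probability of a shape of size $m$ by

$$(1+\varepsilon/2)\bigl(1-\tfrac34\varepsilon^2-\tfrac14\varepsilon^3\bigr)^m\ \in\ [e^{-2\varepsilon^2m},\,2].\tag{5}$$

Put $C_2=3+4/(1-\gamma)$ and define $\theta\in(0,1)$ by $\theta^\gamma=\varepsilon/(1+C_2^2)$. Let $\varphi(u)=e^{\theta u}-1$ and $\psi(u)=\varphi(u)-\theta u$. On $[0,\infty)$ both functions are nonnegative and increasing, and

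$$\psi(u+v)=\psi(u)+\psi(v)+\varphi(u)\varphi(v),\qquad\varphi(u)\le2\min(\theta u,1)+3\psi(u).$$

By Lemma 1 and (5), $\mathbb E_\varepsilon\min(\theta H,1)\le2\theta^\gamma/(1-\gamma)$.

With $H_i\le H$ as in Lemma 1, I claim that $\mathbb E_\varepsilon\psi(H_i)\le\theta^\gamma$. For $i=0$ we have $\psi(1)\le\theta^2\le\theta^{2\gamma}$. If the claim holds for $i$, then $\mathbb E_\varepsilon\varphi(H_i)\le C_2\theta^\gamma$. Bounding $\psi$ and $\varphi$ of a maximum by the sum of their values gives

$$\begin{aligned}
\mathbb E_\varepsilon\psi(H_{i+1})&\le\psi(1)+\frac{1-\varepsilon}3\bigl(3\theta^\gamma+2C_2^2\theta^{2\gamma}\bigr)\\
&\le(1-\varepsilon)\theta^\gamma+(1+C_2^2)\theta^{2\gamma}=\theta^\gamma.
\end{aligned}$$

This proves the claim. By monotone convergence, $\mathbb E_\varepsilon\psi(X)\le\mathbb E_\varepsilon\psi(H)\le\varepsilon$.

Keep only the sizes between $n$ and $2n$. From (3), (5) and monotonicity,

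$$cn^{-1/2}e^{-4\varepsilon^2n}\,\psi(h)\,\mathbb P(X_n\ge h)\le\varepsilon.\tag{6}$$

Since $X_n\le n$ we may assume $h\le n$, so that $\kappa=(h/n^\alpha)^{1/(1-\alpha)}\le n$. Choose $\varepsilon$ with $\varepsilon^2n=\xi=\beta\kappa$, where $0<\beta\le1/4$. Then

$$\theta h=(1+C_2^2)^{-2\alpha}\beta^{\alpha-1}\xi.$$

Fix the constant $\beta$ so small that $\theta h\ge6\xi$. If $\xi\ge1$ then $\psi(h)\ge e^{6\xi}/2$, and (6) gives

$$\mathbb P(X_n\ge h)\le C\sqrt\xi\,e^{-2\xi}\le Ce^{-\xi}.$$

If $\xi<1$, the bound $Ce^{-\xi}$ holds after enlarging $C$. Q.E.D.

## 7 Constructing fast and slow inputs

The lower bounds require many fast inputs and many slow ones. One construction supplies both.

By Lemmas 2 and 3, there are constants $0<a\le1\le b$ such that

$$\mathbb P(an^\alpha\le X_n\le bn^\alpha)\ge1/2\qquad\text{for all }n\ge0.$$

When $0<an^\alpha<1$, use $X_n\ge1$ in place of Lemma 2. Call a shape $t$ *ordinary* if $a|t|^\alpha\le X(t)\le b|t|^\alpha$.

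**Lemma 4.** There is a constant $b'\ge1$ such that, for all integers $m\ge1$ and $j\ge0$,

$$\begin{aligned}
\mathbb P(X_n\le b'm^\alpha+j)&\ge\exp(-C2^j)&&\text{if }n\le2^jm,\\
\mathbb P(X_n\ge a2^jm^\alpha)&\ge\exp(-C2^j)&&\text{if }n\ge2^{j+2}m.
\end{aligned}$$

**Proof.** A *context* $K$ is a shape with one marked atom, and $K[t]$ is the result of putting $t$ in place of that atom. The value $L(K[t])$ is an affine function of $L(t)$, with slope at least $1$ and nonnegative constant term. Hence

$$X(t)\le X(K[t])\le X(K)+X(t).\tag{7}$$

Write $\pi(t)=\mathbb P(\tau=t)$, ignoring any mark. Then $\pi(K[t])=\frac32\pi(K)\pi(t)$.

For real $s>0$, let $\mathcal K(s)$ be the set of ordinary contexts of size at most $s$. A shape of size $i$ has $2i+1$ atoms, so (3) gives

$$\sum_{K\in\mathcal K(s)}\pi(K)\ \ge\ \frac12\sum_{0\le i\le s}(2i+1)\,\mathbb P(|\tau|=i)\ \ge\ c\sqrt s.\tag{8}$$

Let $J(y,z)$ be $If(At,y,z)$ for the first inequality of the lemma, and $If(y,z,At)$ for the second. Either way $\pi(J(y,z))=\frac29\pi(y)\pi(z)$. Let $\mathcal A_0$ be the set of ordinary shapes with size in $(m,2m]$, and define

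$$\mathcal A_{j+1}=\{K[J(y,z)]:\ y,z\in\mathcal A_j,\ K\in\mathcal K(2^{-j}m)\}.$$

By induction, the sizes in $\mathcal A_j$ exceed $2^jm$ and are at most $2^{j+2}m-2m$.

A member of $\mathcal A_{j+1}$ determines $K$, $y$ and $z$. To recover them, descend from the root as long as exactly one argument has size greater than $m$. This follows the path to the marked position and stops at $J(y,z)$, where two arguments do.

Put $p_j=\sqrt m\,\mathbb P(\tau\in\mathcal A_j)$. By (3), (8) and this uniqueness,

$$p_0\ge c,\qquad p_{j+1}\ge c\,2^{-j/2}p_j^2.$$

Take logarithms and divide by $2^{j+1}$. Since $\sum_j(j+1)2^{-j}$ converges, $p_j\ge\exp(-C2^j)$.

By (3), $\mathbb P(|\tau|>m)\le Cm^{-1/2}$. Averaging over sizes, there is a size $n'\in(2^jm,2^{j+2}m]$ at which $\mathcal A_j$ contains a proportion at least $\exp(-C2^j)$ of all shapes.

For the first choice of $J$ we have $X(J(y,z))\le1+\max(X(y),X(z))$. By (7), every member of $\mathcal A_j$ satisfies

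$$X\le b(2m)^\alpha+\sum_{i\ge0}b(2^{-i}m)^\alpha+j=b'm^\alpha+j.$$

For the second choice we have $X(J(y,z))\ge X(y)+X(z)$, so every member satisfies $X\ge a2^jm^\alpha$. In both cases monotonicity carries the bound from $n'$ to $n$. Q.E.D.

**Proof of Theorem 3.** For $n\ge1$, Theorem 1 gives

$$2^{X_n}<T_n\le(4k+3)\,n\,2^{X_n}.\tag{9}$$

(i) The upper bound follows from (9) and Lemma 2.

For the lower bound put $m=\lfloor(h/(4b'))^{1/\alpha}\rfloor$. For large $n$ we have $1\le m\le n$. Let $j\ge0$ be least with $2^jm\ge n$. Then $2^j\le2n/m\le C\kappa$. By Lemma 4, with probability at least $e^{-C\kappa}$ we have $X_n\le h/4+\log_2(2n)$. In that event

$$T_n\le2(4k+3)\,n^2\,2^{h/4}\le2^h$$

for large $n$, because $2^{3h/4}\ge n^{9/4}$.

(ii) For large $n$, the event $T_n>2^h$ implies $X_n\ge h/2$ by (9). Lemma 3 gives the upper bound.

For the lower bound it suffices to show $\mathbb P(X_n\ge h)\ge e^{-C\kappa}$. Let $j$ be least with $2^j\ge(8/a)^{1/(1-\alpha)}\kappa$. Since $\kappa\ge1$, we have $j\ge0$ and $2^j\le C\kappa$.

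If $2^{j+2}\le n$, put $m=\lfloor n/2^{j+2}\rfloor\ge n/2^{j+3}$. Then

$$a2^jm^\alpha\ge(a/8)\,2^{j(1-\alpha)}n^\alpha\ge h,$$

and Lemma 4 applies. Otherwise $n\le C\kappa$. The comb has $X=n\ge h$, and its shape has probability at least $8^{-n}\ge e^{-C\kappa}$. Q.E.D.

## 8 Conclusions

Nested calls complicate a termination proof, but in this family they have a limited effect on the running time. For a fixed number of nested calls, neither their placement nor the order of evaluation changes the cost by more than a factor $O(n)$. Under call by value, the worst case of $norm_2$ is asymptotically three times that of *norm*.

The choice of input matters far more. The cost is governed by the number of leaves in the normal form, whose logarithm is $n$ for a comb and of order $n^\alpha$ for most expressions. Theorem 3 shows how rare the exceptions on either side are, up to a constant factor in the exponent. I have not determined the best values of those constants.
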